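# A Short Convergence Proof for Fusion Penalized Federated Clustering, with Corrected Constants

Claude

*Autonomous unpublished manuscript*

## Abstract

Fusion Penalized Federated Clustering (FPFC) groups devices by penalizing the differences between their models. Its convergence theorem treats local training as an approximate solution of a strongly convex subproblem. We give a short proof that never refers to that solution. It assumes smooth losses, an objective bounded below, conditional participation probabilities bounded away from zero, and weaker parameter conditions than the original. One local gradient step is enough. We recover the first published bound with a smaller constant whenever its denominators are positive, and the second on every sample path. The third is false as printed. We prove it with an extra factor $1/\pi$, where $\pi$ is a lower bound on the probability that a pair of devices is refreshed, and show that a factor of this order is necessary.

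## Introduction

FPFC (Yu et al. 2023) learns clusters of devices by an ADMM-type iteration with local gradient steps and partial participation. Such methods are commonly analyzed by measuring how accurately each device solves its subproblem. FedDR (Tran-Dinh et al. 2021) compares the local output with an exact proximal point. Zhou and Li (2023) prescribe tolerances, and Dai, Pan, and Yan (2026) use a testable relative error. These three results concern consensus problems and do not cover FPFC. The only analysis of FPFC that we know is its authors' own (Yu et al. 2022, 2023). It also uses a relative accuracy, and its statement involves a Hessian bound, a contraction factor and a minimum number of local steps. Our comparison rests on that statement and on the description of the method in the long version, whose proofs we have not examined.

In this paper, we measure the progress of a device by its gradient at the *start* of the round. A small gradient step cannot shrink the gradient too quickly, so the decreases from successive steps dominate a geometric series. The starting gradient is fixed before the devices are sampled, so taking expectations is immediate. We therefore need no local minimizer, contraction estimate, inexactness criterion or bound on how far the models move.

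The other ingredients are known. Identifying the multiplier with a gradient, and the resulting server estimate, are standard for nonconvex ADMM (Li and Pong 2015; Hong, Luo, and Razaviyayn 2016). Viewing the augmented Lagrangian as an upper model follows Themelis and Patrinos (2020). Randomly refreshed upper models appear in Mairal (2015). Finer multistep estimates for gradient descent are given by Rotaru, Glineur, and Patrinos (2024).

## Approach

Device $i\in[m]$ holds a loss $f_i$ and a model $\omega_i\in\mathbb R^d$. The objective is
$$F(\omega)=\sum_i f_i(\omega_i)+\frac1{2m}\sum_{i,j}g(\|\omega_i-\omega_j\|).$$
Here $g$ is the SCAD penalty (Fan and Li 2001) with $\lambda>0$ and $a>2$. It is the even continuous function with $g(0)=0$ and
$$g'(t)=\min\Big\{\lambda,\frac{(a\lambda-t)_+}{a-1}\Big\},\qquad t>0.$$
For $0<\xi<\lambda$, the surrogate $\tilde g(t)$ equals $\frac{\lambda}{2\xi}t^2+\frac{\xi\lambda}2$ if $|t|\le\xi$, and $g(t)$ otherwise. Thus $\tilde g\ge g$. Put
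$$\phi(x)=\tilde g(\|x\|),\qquad L=L_{\tilde g}=\max\Big\{\frac\lambda\xi,\frac1{a-1}\Big\}.$$

**Algorithm 1: FPFC (Yu et al. 2023).** Fix $\omega_1^0=\dots=\omega_m^0$ and set $\theta^0=v^0=0$. Round $k=0,1,\dots$ has three steps.

1. Sample the active devices $\mathcal A_k$. Let $\mathcal E_k$ be the set of ordered pairs with at least one active endpoint.
2. Each $i\in\mathcal A_k$ obtains $\omega_i^{k+1}$ from $\omega_i^k$ by $T_i$ gradient steps of size $\alpha$ on
$$h_i^k(x)=f_i(x)+\frac\rho2\|x-\zeta_i^k\|^2,\qquad \zeta_i^k=\frac1m\sum_j\Big(\omega_j^k+\theta_{ij}^k-\frac{v_{ij}^k}\rho\Big).$$
3. The server refreshes each $(i,j)\in\mathcal E_k$. With $x=\omega_i^{k+1}-\omega_j^{k+1}$, it sets
$$\theta_{ij}^{k+1}=\arg\min_y\Big\{\phi(y)+\frac\rho2\Big\|x+\frac{v_{ij}^k}\rho-y\Big\|^2\Big\},\qquad v_{ij}^{k+1}=v_{ij}^k+\rho(x-\theta_{ij}^{k+1}).$$

All other variables keep their values.

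The published pseudocode does not specify what happens to pairs with exactly one active endpoint. We refresh them, in agreement with the operation count in Yu et al. (2022, Remark 1). Our proof also allows any larger symmetric set $\mathcal E_k$, such as the set of all pairs.

**Assumption 1.** Every $f_i$ has an $L_f$-Lipschitz gradient, where $L_f>0$.

**Assumption 2.** $F^*=\inf F>-\infty$.

**Assumption 3.** Conditionally on the earlier rounds, each device is active with probability at least $\hat p>0$.

This covers independent rounds with $P(i\in\mathcal A_k)=p_i$ and $\hat p=\min_i p_i$. Let $\pi\in[\hat p,1]$ be a lower bound on the conditional probability that $(i,j)\in\mathcal E_k$, for all $k$ and $i\ne j$. One may always take $\pi=\hat p$.

Yu et al. (2023) use $\mathcal L_0$ and $L_h$ without defining them. We take $L_h=L_f+\rho$, which is a Lipschitz constant of $\nabla h_i^k$, and the ordinary Lagrangian
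$$\mathcal L_0(\omega,\theta,v)=\sum_i f_i(\omega_i)+\frac1{2m}\sum_{i,j}\big[g(\|\theta_{ij}\|)+\langle v_{ij},\omega_i-\omega_j-\theta_{ij}\rangle\big],$$
normalized like the augmented Lagrangian of Yu et al. (2022). The mapping $\mathcal G=\theta-\operatorname{prox}_{\mathcal L_0}(\theta)$ has blocks
$$\mathcal G_{ij}=\theta_{ij}-\arg\min_y\Big\{g(\|y\|)-\langle v_{ij},y\rangle+\frac1{2s}\|y-\theta_{ij}\|^2\Big\}.\tag{1}$$
The Euclidean proximal map has $s=1/(2m)$, and weighting its squared distance by $1/(2m)$ gives $s=1$. We allow any $s\in(0,1]$. Finally, write $z^k=(\omega^k,\theta^k,v^k)$, $T=\min_iT_i$, and
$$\Delta=F(\omega^0)-F^*+\frac{m\xi\lambda}4,\qquad \sigma=1-\alpha L_h,\qquad \kappa=\rho^2-L\rho-2L^2.$$
Note that $\kappa=(\rho-2L)(\rho+L)$ is positive when $\rho>2L$.

**Theorem 1.** *Let Assumptions 1–3 hold, with $\rho>2L$, $0<\alpha\le1/L_h$ and $T\ge1$. Then*
$$\sum_{k\ge0}\mathbb E\|\nabla_\omega\mathcal L_0(z^k)\|^2\le B\Delta,\tag{a}$$
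$$\|\mathcal G(z^k)\|^2\le\frac{m^2\lambda^2\xi^2}{(\lambda+\xi)^2}\quad\text{for every $k$ and every sample path},\tag{b}$$
$$\sum_{k\ge0}\mathbb E\|\nabla_v\mathcal L_0(z^k)\|^2\le\frac{C_2\Delta}\pi,\tag{c}$$
*where*
$$B=\frac{2L_h}{\hat p(1-\sigma^{2T})}+\frac{2\rho L^2}{\pi\kappa},\qquad C_2=\frac{L^2}{m\rho\kappa}.$$

*Proof.* We use the descent lemma (Nesterov 2004, Lemma 1.2.3): if $\nabla h$ is $M$-Lipschitz, then
$$|h(y)-h(x)-\langle\nabla h(x),y-x\rangle|\le\tfrac M2\|y-x\|^2.\tag{2}$$
It applies to $\phi$ with $M=L$. Indeed, $\tilde g'$ is odd, continuous and piecewise linear with slopes in $[-L,L]$, and $\nabla\phi(tn)=\tilde g'(t)n$ for unit vectors $n$. For unit $n,n'$, the expression
$$L^2\|tn-t'n'\|^2-\|\tilde g'(t)n-\tilde g'(t')n'\|^2$$
is affine in $\langle n,n'\rangle$ and nonnegative at $\pm1$, so it is always nonnegative.

For an antisymmetric array $w$, let $\bar w_i=\frac1m\sum_jw_{ij}$. Expanding the sums gives, for any $y$,
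$$\frac1{2m}\sum_{i,j}\langle w_{ij},y_i-y_j\rangle=\langle\bar w,y\rangle,\qquad \frac1{2m}\sum_{i,j}\|y_i-y_j\|^2\le\|y\|^2.\tag{3}$$

**The potential.** The server subproblem has a unique minimizer because $\rho>L$. Since $\phi$ is even, $\theta^k$ and $v^k$ stay antisymmetric. The optimality condition of the subproblem says that
$$v_{ij}^k=\nabla\phi(\theta_{ij}^k)\tag{4}$$
after each refresh. This also holds initially, and hence always. Define
$$Q_y(x)=\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac\rho2\|x-y\|^2,$$
$$V(\omega,\theta)=\sum_if_i(\omega_i)+\frac1{2m}\sum_{i,j}Q_{\theta_{ij}}(\omega_i-\omega_j).$$
By (2), $Q_y\ge\phi$, so $V\ge F^*$. Also $V(\omega^0,\theta^0)=F^*+\Delta$. The total decrease of $V$ is therefore at most $\Delta$.

Put
$$u_i^k=\nabla h_i^k(\omega_i^k),\qquad r_{ij}^k=\omega_i^k-\omega_j^k-\theta_{ij}^k,\qquad R_k=\frac1{2m}\sum_{i,j}\|r_{ij}^k\|^2.$$
The definition of $\zeta^k$ reads
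$$\rho(\omega^k-\zeta^k)=\bar v^k+\rho\bar r^k.\tag{5}$$

**Local update.** By (2), a gradient step from $x$ lowers $h_i^k$ by at least $\frac{1-\sigma^2}{2L_h}\|\nabla h_i^k(x)\|^2$. It changes the gradient by at most $\alpha L_h\|\nabla h_i^k(x)\|$, so after $t$ steps the gradient still has norm at least $\sigma^t\|u_i^k\|$. Summing the geometric series, an active device lowers $h_i^k$ by at least $\gamma\|u_i^k\|^2$, where
$$\gamma=\frac{1-\sigma^{2T}}{2L_h}.$$
Let $y=\omega^{k+1}-\omega^k$. Expanding the quadratics in $V$ and using (3)–(5), we get
$$\begin{aligned}V(\omega^{k+1},\theta^k)-V(\omega^k,\theta^k)&\le\sum_i\big[f_i(\omega_i^{k+1})-f_i(\omega_i^k)\big]+\rho\langle\omega^k-\zeta^k,y\rangle+\frac\rho2\|y\|^2\\&=\sum_i\big[h_i^k(\omega_i^{k+1})-h_i^k(\omega_i^k)\big]\le-\gamma\sum_{i\in\mathcal A_k}\|u_i^k\|^2.\end{aligned}\tag{6}$$

**Server update.** Fix a refreshed pair, drop its indices, and mark new values by $+$. Let $x=\omega_i^{k+1}-\omega_j^{k+1}$, $e=\theta^+-\theta$ and $r=x-\theta^+$. Since $v^+-v=\rho r$, (4) gives $\rho\|r\|\le L\|e\|$. Substituting $x-\theta=r+e$ and then using (2),
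$$\begin{aligned}Q_\theta(x)-Q_{\theta^+}(x)&=\phi(\theta)-\phi(\theta^+)+\langle v^+,e\rangle+\frac\rho2\|e\|^2-\rho\|r\|^2\\&\ge\frac{\rho-L}2\|e\|^2-\rho\|r\|^2\ge\beta\|r\|^2,\qquad\beta=\frac{\rho\kappa}{2L^2}.\end{aligned}$$
So the server lowers $V$ by at least $\beta S_k$, where $S_k=\frac1{2m}\sum_{(i,j)\in\mathcal E_k}\|r_{ij}^{k+1}\|^2$. Together with (6), this gives, on every sample path,
$$\sum_{k\ge0}\Big[\gamma\sum_{i\in\mathcal A_k}\|u_i^k\|^2+\beta S_k\Big]\le\Delta.\tag{7}$$

**Sampling.** Each $z^k$ takes finitely many values and is determined before round $k$. Hence
$$\mathbb E\sum_{i\in\mathcal A_k}\|u_i^k\|^2\ge\hat p\,\mathbb E\|u^k\|^2.$$
A pair outside $\mathcal E_k$ has two inactive endpoints and keeps its residual, so
$$\mathbb ER_{k+1}\le(1-\pi)\mathbb ER_k+\mathbb ES_k.$$
As $R_0=0$, summation gives $\pi\sum_{k<N}\mathbb ER_k\le\sum_{k<N}\mathbb ES_k$ for every $N$. Thus (7) yields
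$$\sum_{k\ge0}\mathbb E\big[\hat p\gamma\|u^k\|^2+\pi\beta R_k\big]\le\Delta.\tag{8}$$

**The three bounds.** Since $\|\nabla_v\mathcal L_0(z^k)\|^2=R_k/(2m)$ and $C_2=1/(2m\beta)$, (8) proves (c).

By (3) and (5), $\nabla_\omega\mathcal L_0(z^k)=u^k-\rho\bar r^k$. Taking $w=r^k$ and $y=\bar r^k$ in (3), the Cauchy–Schwarz inequality gives $\|\bar r^k\|^2\le R_k$. Therefore
$$\|\nabla_\omega\mathcal L_0(z^k)\|^2\le\big(\|u^k\|+\rho\sqrt{R_k}\big)^2\le\Big(\frac1{\hat p\gamma}+\frac{\rho^2}{\pi\beta}\Big)\big(\hat p\gamma\|u^k\|^2+\pi\beta R_k\big).$$
The first factor on the right is $B$, so (8) proves (a).

For (b), note that $g(t)+t^2/(2(a-1))$ is convex and nondecreasing on $[0,\infty)$, and $1/s>1/(a-1)$. The objective in (1) is thus strongly convex, and it suffices to find a stationary point. Write $\theta_{ij}^k=tn$ with $t\ge0$ and $\|n\|=1$.

If $t\ge\xi$, then $\theta_{ij}^k$ is stationary by (4), and $\mathcal G_{ij}=0$.

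If $t<\xi$, then $v_{ij}^k=(\lambda t/\xi)n$. Put $\tau=s\lambda(1-t/\xi)$. The point $(t-\tau)_+n$ is stationary: for $t>\tau$ the gradient there is $(\lambda-\lambda t/\xi-\tau/s)n=0$, and for $t\le\tau$ we have $\|v_{ij}^k+\theta_{ij}^k/s\|\le\lambda$. Hence
$$\|\mathcal G_{ij}\|=\min\{t,\tau\}\le\min\{t,\lambda(1-t/\xi)\}\le\frac{\lambda\xi}{\lambda+\xi}.$$
Squaring and summing over the $m^2$ pairs proves (b). ∎

We now specialize to the hypotheses of Yu et al. (2023). They assume $\nabla^2f_i\succeq-L_-\mathbf I$ with $L_->0$, put $\mu=\rho-L_-$ and $c=1-2\alpha\mu L_h/(L_h+\mu)$, and require
$$T>-\frac{2\log2}{\log c},\qquad0<\alpha\le\frac1{L_h+\mu},\qquad\rho>\max\Big\{\frac{L_f}{1-2c^{T/2}},\,2L,\,L_-\Big\}.\tag{9}$$
They assert (b) in expectation, and bound the averages over $k=1,\dots,K$ of the terms in (a) and (c) by $C_1\Delta/K$ and $C_2\Delta/K$. Here
$$C_1=\frac1{\hat p}\Big[\frac{6(\epsilon^2L_h^2+\rho^2)}\eta+\frac{12\rho^3}\kappa\Big],\qquad\epsilon=\frac1{c^{-T/2}-1},\qquad\eta=\rho-L_f-2\epsilon L_h.$$
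We have closed a bracket left open in the first printed numerator. The corollary uses only that this numerator is positive.

**Corollary 1.** *Under Assumptions 1–3 and (9), statement (b) holds, and for every $K\ge1$,*
$$\frac1K\sum_{k=1}^K\mathbb E\|\nabla_\omega\mathcal L_0(z^k)\|^2\le\frac{5\rho^3}{\hat p\kappa}\cdot\frac\Delta K,\qquad\frac1K\sum_{k=1}^K\mathbb E\|\nabla_v\mathcal L_0(z^k)\|^2\le\frac{C_2}\pi\cdot\frac\Delta K.$$
*The first constant is smaller than $C_1$ whenever $\eta>0$. The second is the published constant when $\pi=1$.*

*Proof.* Since $0<\mu\le L_h$, we have $\alpha<1/L_h$ and $0<\sigma\le c<1$, and Theorem 1 applies. The condition on $T$ gives $c^T<1/4$, so $\sigma^{2T}<1/16$. The condition on $\rho$ then gives $L_h<2\rho$ and $L<\rho/2$. Using $\pi\ge\hat p$ and $\kappa<\rho^2$,
$$\hat pB\le\frac{64}{15}\rho+\frac{\rho^3}{2\kappa}<\frac{5\rho^3}\kappa.\qquad∎$$

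## Complementary Results

**Construction.** One example shows why the published statement cannot be proved verbatim. Take $m=3$, $d=1$, $\omega^0=0$, and
$$f_1(x)=\tfrac12(x-1)^2,\qquad f_2(x)=f_3(x)=\tfrac12x^2.$$
Set $L_f=L_-=\xi=1$, $\lambda=2$, $a=3$, $\rho=5$, $\alpha=0.1$ and $T_i=4$. Independently in each round, let $\mathcal A_k=\{1,2,3\}$ with probability $p\in(0,1)$, and let $\mathcal A_k=\{3\}$ otherwise. Then $L=2$, $c=0.52$ and $\hat p=\pi=p$, and all the published hypotheses hold. Moreover, $\kappa=7$, $C_2=4/105$ and $0<\Delta\le2$.

**Proposition 1.** *In this example, Algorithm 1 satisfies*
$$\sum_{k\ge1}\mathbb E\|\nabla_v\mathcal L_0(z^k)\|^2>\frac{10^{-4}}p.$$
*Thus the order $1/\pi$ in (c) is necessary, and the third published bound fails for $p=10^{-3}$ and large $K$. Also $C_1<0$, so the first published bound needs a restriction such as $\eta>0$.*

*Proof.* Nothing moves before the first full round. In that round, device 1 applies $x\mapsto0.4x+0.1$ four times and reaches $0.1624$, while the others stay at zero. The server solves $2\theta_{12}=5(0.1624-\theta_{12})$, so $r_{12}=-r_{21}=0.0464$.

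These residuals persist until the next full round, which means $1/p$ iterates on average. Each such iterate has
$$\|\nabla_v\mathcal L_0\|^2\ge2(0.0464/6)^2>10^{-4}.$$
This proves the lower bound. For $p=10^{-3}$ it exceeds $C_2\Delta\le8/105$.

Finally, $\epsilon=0.2704/0.7296$ gives $\eta=4-12\epsilon\in(-\frac12,0)$. Hence $\hat pC_1<-300+1500/7<0$. ∎

The same losses explain our reading of the algorithm and of the sampling assumption. Suppose that pairs with one active endpoint were frozen and one device were sampled per round. Then $\theta=v=0$ forever, and $\nabla_\omega\mathcal L_0=(\omega_1-1,\omega_2,\omega_3)$ and $\nabla_{v_{12}}\mathcal L_0=(\omega_1-\omega_2)/6$ could not both be small. Suppose instead that Assumption 3 constrained only unconditional probabilities. It would then allow $\mathcal A_k=\mathcal A_0$ for all $k$, and with probability $1-p$ we would have $\nabla_{\omega_1}\mathcal L_0=-1$ forever. Under either alternative, no constants make the theorem true.

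| | Yu et al. (2023) | Theorem 1 |
|---|---|---|
| Hessian bound | assumed | not used |
| Local steps | $T>-2\log2/\log c$ | $T\ge1$ |
| Stepsize | $\alpha\le1/(L_h+\mu)$ | $\alpha\le1/L_h$ |
| Lower bound on $\rho$ | $\max\{L_f/(1-2c^{T/2}),2L,L_-\}$ | $2L$ |
| Bound on $\mathcal G$ | in expectation | on every path |
| Constant for $\nabla_v\mathcal L_0$ | $C_2$ (false in general) | $C_2/\pi$ |

Table 1: Hypotheses and conclusions of the two statements.

**Results and Conclusions.** Both convergence rates follow from the single estimate (8), under the weaker conditions in Table 1. The factor $1/\pi$ comes from residuals that wait to be refreshed. If only the pairs refreshed in each round are counted, (7) gives the published constant on every sample path: $\sum_kS_k/(2m)\le C_2\Delta$. If the server refreshes all pairs, Corollary 1 gives all three published bounds whenever $\eta>0$, even with partial device participation. Our analysis uses exact local gradients, as the published pseudocode does, and leaves stochastic gradients for future work.

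## References

Dai, S.; Pan, J.; and Yan, M. 2026. Relative-Error Composite Federated Optimization with One Server-Side Proximal Step per Round. arXiv:2611.04448.

Fan, J.; and Li, R. 2001. Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties. *Journal of the American Statistical Association*, 96(456): 1348–1360.

Hong, M.; Luo, Z.-Q.; and Razaviyayn, M. 2016. Convergence Analysis of Alternating Direction Method of Multipliers for a Family of Nonconvex Problems. *SIAM Journal on Optimization*, 26(1): 337–364.

Li, G.; and Pong, T. K. 2015. Global Convergence of Splitting Methods for Nonconvex Composite Optimization. *SIAM Journal on Optimization*, 25(4): 2434–2460.

Mairal, J. 2015. Incremental Majorization-Minimization Optimization with Application to Large-Scale Machine Learning. *SIAM Journal on Optimization*, 25(2): 829–855.

Nesterov, Y. 2004. *Introductory Lectures on Convex Optimization: A Basic Course*. Kluwer.

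Rotaru, T.; Glineur, F.; and Patrinos, P. 2024. Exact Worst-Case Convergence Rates of Gradient Descent: A Complete Analysis for All Constant Stepsizes over Nonconvex and Convex Functions. arXiv:2406.17506.

Themelis, A.; and Patrinos, P. 2020. Douglas–Rachford Splitting and ADMM for Nonconvex Optimization: Tight Convergence Results. *SIAM Journal on Optimization*, 30(1): 149–181.

Tran-Dinh, Q.; Pham, N. H.; Phan, D. T.; and Nguyen, L. M. 2021. FedDR – Randomized Douglas-Rachford Splitting Algorithms for Nonconvex Federated Composite Optimization. In *NeurIPS*. arXiv:2103.03452.

Yu, X.; Liu, Z.; Sun, Y.; and Wang, W. 2023. Clustered Federated Learning for Heterogeneous Data (Student Abstract). In *AAAI*.

Yu, X.; Liu, Z.; Wang, W.; and Sun, Y. 2022. Clustered Federated Learning Based on Nonconvex Pairwise Fusion. arXiv:2211.04218.

Zhou, S.; and Li, G. Y. 2023. Federated Learning via Inexact ADMM. *IEEE Transactions on Pattern Analysis and Machine Intelligence*. arXiv:2204.10607.
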